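# Inferring Granger Causality at the Minimax Rate for Every Monotone Link

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized linear models for binary time series give interpretable Granger causal graphs, and they can be fitted by solving a monotone variational inequality (VI). However, the error bounds for this estimator divide by the smallest slope of the link function. That slope is tiny for saturating links and zero for many others. We propose a VI built from clipped Pearson residuals, which remains a convex problem for every monotone link. We bound its estimation error by a Hellinger modulus of the link, with no assumption of continuity, minimum slope, self-concordance or mixing. We also prove a lower bound that holds for all estimators, separately for each link. Together the two results determine the minimax error over adaptively generated covariates up to absolute constants, including its logarithmic factor. Finally, we show that the usual VI estimator can be polynomially slower, and that maximum likelihood can be inconsistent.

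## 1 Introduction

A model that monitors patients is more useful when a clinician can see which earlier events led to an alarm. Granger causal graphs provide such explanations, with edges read from the coefficients of a fitted time series model. It is therefore important to know how accurately those coefficients can be recovered. The difficulty is that the observations are dependent, the measurements may react to earlier events, and the events of interest are often rare.

Wei et al. [2021] studied this question for a discrete Hawkes network, a generalized linear model (GLM) with a monotone link $g$. Their main theorem states that a VI estimator $\hat\theta^{\rm VI}$ satisfies, with probability at least $1-\epsilon$,

$$\|\hat\theta^{\rm VI}-\theta^*\|_2\le \frac{M_w}{m_g\lambda_1}\sqrt{\frac{N\log(2N/\epsilon)}{T}}. \tag{1}$$

Here $N$ is the dimension, $T$ is the horizon, $M_w$ bounds the covariates, $\lambda_1$ is the smallest eigenvalue of their empirical Gram matrix, and $m_g>0$ is a lower bound on $|g'|$. Known self-normalized martingale inequalities sharpen (1) to the order

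$$\frac{\eta}{m_g\sqrt{\lambda_1}},\qquad\text{where}\quad \eta^2\asymp\frac{N\log(eM_w^2/\lambda_1)+\log(2/\epsilon)}{T}. \tag{2}$$

We take (2) as the benchmark for general links. It still depends on $m_g$, which is not the right measure of difficulty. Links are typically flat where the event probability is near zero or one, and there the response also has little variance. Moreover, (2) gives nothing if the slope vanishes at a single point.

In this work, we divide each residual in the VI by its fitted standard deviation. The resulting estimator $\hat\theta$ solves a convex problem and satisfies

$$\|\hat\theta-\theta^*\|_2\le\frac{42\,\rho_g(\eta)}{\sqrt{\lambda_1}} \tag{3}$$

for every monotone link. The quantity $\rho_g(\eta)$ is the largest length of an interval on which $\arcsin\sqrt g$ changes by at most $\eta$. It never exceeds $\eta/m_g$. It is at most of order $\eta/\sqrt{m_g}$ for the logistic and probit links, and it tends to zero with $\eta$ for every strictly increasing link.

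We then prove that (3) is minimax optimal for each link, with constants that do not depend on the link. A new estimator is needed for this: neither the usual VI estimator nor maximum likelihood satisfies (3). We also obtain closed-form confidence intervals, and a refinement in terms of local Fisher information for differentiable links.

**Related work.** The VI approach is due to Juditsky and Nemirovski [2019], and Juditsky et al. [2020] developed it for event processes. Juditsky et al. [2023] allow predictable weights and give online bounds through a strong monotonicity modulus. For independent data, Zhu et al. [2025] weaken this to a strong Minty condition, which still asks the vector field to grow linearly. Bounds of the type (2) originate with Lai and Wei [1982] and Chen et al. [1999]; see Filippi et al. [2010], Abbasi-Yadkori et al. [2011] and Li et al. [2017] for non-asymptotic forms. Weaker derivative conditions have recently been considered for bandit regret [arXiv:2612.30368].

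For canonical, self-concordant models such as logistic regression, it is known how to replace the smallest slope by local curvature [Faury et al., 2020, Lee et al., 2024, Kim et al., 2026]. The likelihood-ratio sets of Lee et al. [2024] also apply to other models. Their radius depends on a Lipschitz constant of the log-likelihood, and they need not be convex for a general link. We know of no earlier result that gives the minimax error for an arbitrary monotone link under adaptive covariates.

Several of our ingredients are borrowed. Before clipping, our loss belongs to the family of convex proper composite losses of Reid and Williamson [2010]. For the logistic link it is the exponential loss of boosting and interaction screening [Friedman et al., 2000, Vuffray et al., 2016]. Describing rates by a Hellinger modulus follows Donoho and Liu [1991]. Our concentration argument combines the method of mixtures [de la Peña et al., 2004] with a function of the kind used by Catoni [2012]. Our lower bound builds on an idea used for Gaussian linear regression by Lattimore [2023] and Khamaru et al. [2021], in which one covariate tracks a running estimate of nuisance parameters.

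## 2 Problem set-up and model

### 2.1 Discrete Hawkes network

**Model formulation.** We observe $N_1$ binary series $y^{(i)}_t$, together with further real-valued series and static covariates. Fix a memory depth $d$. Let $w_t\in\mathbb R^N$ stack the constant one, the static covariates, and the values of all series at times $t-d,\dots,t-1$. In the network of Wei et al. [2021], node $i$ has an event at time $t$ with conditional probability $g(w_t^\top\theta_i)$. Node $j$ Granger-causes node $i$ when some lag of $y^{(j)}$ has a nonzero coefficient in $\theta_i$.

Nodes are fitted separately, so we fix one and drop its index. Like (1), our upper bound does not use the lag structure. It only needs a filtration $(\mathcal F_t)$ such that $w_t$ is $\mathcal F_{t-1}$-measurable (*predictable*), $y_t\in\{0,1\}$ is $\mathcal F_t$-measurable, and

$$\mathbb P(y_t=1\mid\mathcal F_{t-1})=g(u_t),\qquad u_t=w_t^\top\theta^*,\qquad t=1,\dots,T. \tag{4}$$

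The link is nondecreasing on a compact interval $J$ of positive length; a nonincreasing link is handled by changing signs. We write

$$\mathbb W=\frac1T\sum_{t=1}^Tw_tw_t^\top,\qquad \lambda_1=\lambda_{\min}(\mathbb W),\qquad \|v\|_{A}=(v^\top Av)^{1/2}.$$

### 2.2 Resolution of the link

Let $\varphi(u)=\arcsin\sqrt{g(u)}\in[0,\pi/2]$. The Hellinger affinity between the Bernoulli laws with means $g(u)$ and $g(u')$ is $\cos(\varphi(u')-\varphi(u))$. For $\eta>0$, define the *resolution*

$$\rho_g(\eta)=\sup\{|u'-u|:\ u,u'\in J,\ |\varphi(u')-\varphi(u)|\le\eta\}.$$

**Lemma 1.** For every integer $k\ge1$, we have $\rho_g(k\eta)\le k\rho_g(\eta)$. For all $u,u'\in J$,

$$|u'-u|\le\rho_g(\eta)\Big(1+\frac{|\varphi(u')-\varphi(u)|}{\eta}\Big). \tag{5}$$

Moreover, $\rho_g(\eta)\to0$ as $\eta\to0$ if and only if $g$ is strictly increasing.

The proof is in Appendix B.1.

## 3 Parameter estimation with a reweighted variational inequality

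**Preliminaries.** Fix $\epsilon\in(0,1)$ and a bound $M_w$ on $\|w_t\|_\infty$. For $0<\lambda\le M_w^2$, put

$$\ell(\lambda)=\Big\lceil\log\frac{eM_w^2}{\lambda}\Big\rceil,\qquad D(\lambda)=N\ell(\lambda)+\log\frac2\epsilon,\qquad \eta(\lambda)=\sqrt{\frac{D(\lambda)}T}.$$

For $\eta>0$, let $\bar\eta=\min\{\eta,1/8\}$. Let $\varphi_\eta$ be $\varphi$ clipped to $[\bar\eta,\pi/2-\bar\eta]$, and let $g_\eta=\sin^2\varphi_\eta$. The clipped Pearson residual is

$$\psi_\eta(u,y)=\frac{g_\eta(u)-y}{\sqrt{g_\eta(u)(1-g_\eta(u))}}=\tan\Big(\varphi_\eta(u)-\frac\pi2y\Big),\qquad y\in\{0,1\}. \tag{6}$$

The second form shows that it is nondecreasing in $u$.

**Estimation method.** Suppose that $\lambda_1>0$, and note that $\lambda_1\le M_w^2$. The polytope $\mathcal P=\{\theta:w_t^\top\theta\in J\text{ for all }t\le T\}$ is then compact. Let $\Theta$ be any compact convex set with $\theta^*\in\Theta\subset\mathcal P$. Without prior information, one takes $\Theta=\mathcal P$. With $\eta=\eta(\lambda_1)$, define

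$$F(\theta)=\frac1T\sum_{t=1}^Tw_t\,\psi_\eta(w_t^\top\theta,y_t).$$

Our estimator is any weak solution of

$$\text{find }\hat\theta\in\Theta:\quad\langle F(\theta),\theta-\hat\theta\rangle\ge0\quad\text{for all }\theta\in\Theta. \qquad \mathrm{VI}[F,\Theta]$$

**Remarks.** (i) $F(\theta)$ is a subgradient of the continuous convex function

$$L(\theta)=\frac1T\sum_{t=1}^T\int_{\min J}^{w_t^\top\theta}\psi_\eta(u,y_t)\,du.$$

Any minimizer $\hat\theta$ of $L$ on $\Theta$ is a weak solution, because $\langle F(\theta),\theta-\hat\theta\rangle\ge L(\theta)-L(\hat\theta)\ge0$. The estimator therefore exists and is found by convex minimization, even when $g$ has jumps.

(ii) The estimator $\hat\theta^{\rm VI}$ in (1) uses $g(u)-y$ in place of (6). Evaluating either field takes $O(NT)$ operations and $T$ evaluations of $g$.

## 4 Non-asymptotic error bounds and confidence intervals

**Upper bound on the estimation error.** We make two assumptions.

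**Assumption 1.** The known link $g:J\to[0,1]$ is nondecreasing, and $u_t\in J$ almost surely for all $t$.

**Assumption 2.** Almost surely, $\|w_t\|_\infty\le M_w$ for all $t$.

Pearson residuals can be large, so we control them through the slowly growing function

$$\chi(z)=\log\big(1+z+\tfrac23z^2\big),\qquad z\in\mathbb R.$$

**Lemma 2.** Let Assumption 1 hold. Fix deterministic $\eta\in(0,1/8]$ and $\lambda>0$, and put $\zeta_t=\psi_\eta(u_t,y_t)$. Let $a_t\in\mathbb R^N$ be predictable with $\|a_t\|_\infty\le M_w$. With probability at least $1-2e^{-T\eta^2}$, every $v\in\mathbb R^N$ satisfies

$$\sum_{t=1}^T\chi(-\zeta_ta_t^\top v)\le\frac34\sum_{t=1}^T(a_t^\top v)^2+\frac{T\lambda}{32}\|v\|_2^2+\frac N2\log\Big(1+\frac{48M_w^2}\lambda\Big)+4.1\,T\eta^2. \tag{7}$$

This lemma evaluates the link only at the true predictors $u_t$, which is why no regularity of $g$ is needed. The addition formula for the tangent then connects (7) to the VI.

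**Theorem 1 (Upper bound).** Under Assumptions 1 and 2, the following holds with probability at least $1-\epsilon$. If $\lambda_1>0$, every weak solution of $\mathrm{VI}[F,\Theta]$ satisfies

$$\|\hat\theta-\theta^*\|_{\mathbb W}\le42\,\rho_g(\eta(\lambda_1)),$$

and consequently

$$\|\hat\theta-\theta^*\|_2\le\frac{42}{\sqrt{\lambda_1}}\ \rho_g\!\left(\sqrt{\frac{N\lceil\log(eM_w^2/\lambda_1)\rceil+\log(2/\epsilon)}T}\right).$$

Both results are proved in Appendix B.2.

**Remarks.** (i) The function $\sin^2$ is 1-Lipschitz, so $g'\ge m_g$ implies $\rho_g(\eta)\le\eta/m_g$. Also, $D(\lambda_1)\le4(M_w^2/\lambda_1)N\log(2N/\epsilon)$. Thus Theorem 1 is never worse than (1) or (2) by more than an absolute factor.

(ii) Suppose that $g$ is differentiable with values in $(0,1)$. The Fisher information of one observation is

$$I(u)=\frac{g'(u)^2}{g(u)(1-g(u))}=4\varphi'(u)^2.$$

Hence $\rho_g(\eta)\le2\eta/\sqrt{\inf_JI}$. The smallest information takes the place of the smallest squared slope.

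(iii) There is no minimum sample size. Replacing $\epsilon$ by $\epsilon/N_1$ covers all nodes at once.

**Lower bound on the estimation error.** Since $\eta(\lambda)$ is nonincreasing, Theorem 1 gives, for every fixed $\lambda\in(0,M_w^2]$,

$$\mathbb P\Big(\lambda_1\ge\lambda,\ \ \|\hat\theta-\theta^*\|_2>42\,\rho_g(\eta(\lambda))/\sqrt\lambda\Big)\le\epsilon.$$

The next theorem shows that only the constant can be improved.

**Theorem 2 (Lower bound for each link).** There are absolute constants $c,C>0$ with the following property. Let $g:J\to[0,1]$ be any nondecreasing link. Let $N\ge3$, $M_w\ge1$, $0<\lambda\le c$, $0<\epsilon\le1/25$ and $T\ge CD(\lambda)$. For every estimator $\tilde\theta$, there are a parameter $\theta^*$ and a process satisfying (4) and Assumptions 1 and 2, with first covariate equal to one, such that

$$\mathbb P\Big(\lambda_1\ge\lambda,\ \ \|\tilde\theta-\theta^*\|_2\ge c\,\rho_g(\eta(\lambda))/\sqrt\lambda\Big)>\epsilon.$$

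If $N\ge5$ and $g$ takes a value in $[1/4,3/4]$, the process can be chosen to be a discrete Hawkes network with $N_1=d=1$.

The proof is in Appendix B.4. Combined with Lemma 1, the two theorems show that, for fixed $N,M_w,\lambda,\epsilon$ in this range, the minimax error tends to zero exactly when the link is strictly increasing.

**Confidence intervals.** The Cauchy–Schwarz inequality turns the first bound in Theorem 1 into simultaneous intervals.

**Proposition 1.** On the event of Theorem 1, if $\lambda_1>0$, then

$$|a^\top\hat\theta-a^\top\theta^*|\le42\,\rho_g(\eta(\lambda_1))\,\|a\|_{\mathbb W^{-1}}\qquad\text{for all }a\in\mathbb R^N.$$

Suppose that an edge is reported only when the interval for one of its lag coefficients excludes zero. Then the probability of reporting any false edge into the node is at most $\epsilon$.

Intervals of this kind also let us exploit predictors that stay away from the flattest part of the link.

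**Proposition 2 (Local information).** Let Assumptions 1 and 2 hold. Suppose that $g$ is differentiable with values in $(0,1)$, and that $\bar I=\sup_JI\in(0,\infty)$. Let $J_t\subset J$ be predictable closed intervals, and put

$$I_t=\inf_{J_t}I,\qquad\mathcal I=\frac1T\sum_{t=1}^TI_tw_tw_t^\top,\qquad\Theta'=\{\theta:w_t^\top\theta\in J_t\text{ for all }t\}.$$

The following holds with probability at least $1-\epsilon$. If $\theta^*\in\Theta'$ and $\mathcal I\succ0$, set $\eta=\eta(\lambda_{\min}(\mathcal I)/\bar I)$. Then every weak solution $\hat\theta'$ on $\Theta'$ for the monotone field $T^{-1}\sum_t\sqrt{I_t}\,w_t\psi_\eta(w_t^\top\theta,y_t)$ satisfies

$$\|\hat\theta'-\theta^*\|_{\mathcal I}\le84\,\eta.$$

The proof is in Appendix B.3. To apply the result, take $J_t=J$ on an initial segment of fixed length. For later $t$, use the interval for $w_t^\top\theta^*$ that Proposition 1 computes from that segment, intersected with $J$ (use $J$ if it is undefined or empty). Then $\theta^*\in\Theta'$ with probability at least $1-\epsilon$. Whenever $I$ varies by at most a factor of two on $J_t$, observation $t$ enters $T\mathcal I$ with at least half of its true Fisher information.

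## 5 Examples

### 5.1 Common link functions

Table 1 compares the link-dependent factors in (2) and (3). The calculations are in Appendix B.1. The saving in the logistic row was already known from the self-concordant theory cited above.

Table 1: Link-dependent factors up to absolute constants, for $\eta\le1$ and $B\ge1$.

| Link | $J$ | Benchmark $\eta/m_g$ | Bound on $\rho_g(\eta)$ |
|---|---|---|---|
| Linear | $[0,1]$ | $\eta$ | $\eta$ |
| Logistic | $[-B,B]$ | $\eta e^{B}$ | $\eta e^{B/2}$ |
| Probit | $[-B,B]$ | $\eta e^{B^2/2}$ | $\eta B^{-1/2}e^{B^2/4}$ |
| Power $u^p$, $p\ge2$ | $[0,1]$ | infinite | $\eta^{2/p}$ |
| Quantized $\lfloor Lu\rfloor/L$ | $[0,1]$ | not applicable | $\eta+1/L$ |

### 5.2 Comparison with standard estimators

No sharper analysis of the two standard estimators could give Theorem 1.

**Proposition 3.** There are two models with $N=1$ and $\theta^*=1$ in which Theorem 1 gives error $O(T^{-1/2})$ for fixed $\epsilon$, and in which the following hold respectively.

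(a) The link is smooth and the covariates are deterministic. For all large $T$, the usual VI estimator satisfies $|\hat\theta^{\rm VI}-\theta^*|\ge T^{-1/3}/20$ with probability at least $1/8$.

(b) The link satisfies $g(u')-g(u)\ge(u'-u)/100$ for $u'>u$. With probability tending to one, every maximizer of the likelihood over $\Theta$ is at distance at least one from $\theta^*$.

The constructions are in Appendix A.

## 6 Discussion

We have determined the worst-case estimation error for a Bernoulli GLM with a known monotone link and adaptive covariates, and shown that one convex estimator attains it for all links.

The optimality statement concerns the class of processes in Assumptions 1 and 2. In this class the covariates may react to past events through an unknown mechanism, and our proof that the logarithmic factor is necessary uses such feedback. Networks with strictly exogenous inputs, sparsity or other structure may allow smaller errors. The lower bound also requires $\lambda$ and $D(\lambda)/T$ to be below absolute constants. Finally, we have not optimized the constant 42 or tested the estimator on clinical data, and the confidence intervals are likely to be conservative in practice.

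## A Limits of the standard estimators

*Proof of Proposition 3(a).* Let $g(u)=\sin^2(u-1)$ on $J=[1,1+\pi/2]$, so that $\rho_g(\eta)\le\eta$. Put $n=\lceil T^{2/3}\rceil$ and $\bar w=1+\pi/4$. Let $w_t=\bar w$ for $t\le n$ and $w_t=1$ otherwise, and take $\Theta=\mathcal P$. Since $\lambda_1\ge1$ and we may take $M_w=2$, Theorem 1 gives error $O(T^{-1/2})$.

The first $n$ responses are fair coin flips and the rest are zero. Let $S=\sum_{t\le n}(y_t-1/2)$. By the central limit theorem, $S\ge T^{1/3}/2$ with probability at least $1/8$ for large $T$.

Let $F_0$ be the usual field and let $h=T^{-1/3}/20$, so that $1+h\in\Theta$. On the event above,

$$TF_0(1+h)=(T-n)\sin^2h+\bar w\sum_{t\le n}\big(\sin^2(\pi/4+\bar wh)-y_t\big)\le Th^2+4nh-S<0,$$

because $Th^2+4nh\le(1/400+2/5)T^{1/3}$. The inequality $F_0(1+h)(1+h-\hat\theta^{\rm VI})\ge0$ then forces $\hat\theta^{\rm VI}\ge1+h$. ∎

*Proof of Proposition 3(b).* Take $J=[0,3/2]$, $\Theta=[0,3]$ and

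$$g(u)=\tfrac13+\tfrac u{100}+\tfrac13\mathbf 1\{u\ge1\}.$$

Start with the interval $[2,3)$. At time $t$, let $\vartheta_t$ be the midpoint of the current interval and set $w_t=1/\vartheta_t$. Keep the points $\theta\ge\vartheta_t$ if $y_t=1$, and the points $\theta<\vartheta_t$ otherwise. Here $\lambda_1\ge1/9$, $M_w=1/2$ and $\rho_g(\eta)\le100\eta$, so Theorem 1 again gives error $O(T^{-1/2})$.

Let $n_1=\sum_ty_t$. A point $\theta'$ of the final interval has $w_t\theta'\ge1$ exactly when $y_t=1$. Its likelihood is therefore at least $(2/3)^{n_1}(197/300)^{T-n_1}$. Every $\theta<2$ has $w_t\theta<1$ for all $t$, so its likelihood is at most $(103/300)^{n_1}(2/3)^{T-n_1}$.

Since $g\ge1/3$, Azuma's inequality gives $n_1\ge T/4$ with probability tending to one. On that event the first bound exceeds the second by a factor of at least $e^{T/10}$. Hence no $\theta<2$ maximizes the likelihood. ∎

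## B Technical details

### B.1 Properties of the resolution

*Proof of Lemma 1.* Suppose that $u<u'$ and $\varphi(u')-\varphi(u)\le k\eta$. The $k$ sets

$$\{x\in[u,u']:\ (j-1)\eta\le\varphi(x)-\varphi(u)\le j\eta\},\qquad j=1,\dots,k,$$

are possibly empty intervals of length at most $\rho_g(\eta)$, and they cover $[u,u']$. This proves the first claim. Taking $k=1+\lfloor|\varphi(u')-\varphi(u)|/\eta\rfloor$ gives (5), which also shows that $\rho_g(\eta)>0$.

If $g$ is constant on an interval, then $\rho_g$ is at least its length. Conversely, suppose that $\rho_g(\eta)\not\to0$. Then there are intervals, with lengths bounded away from zero, on which the increments of $\varphi$ tend to zero. Along a subsequence their endpoints converge, and $\varphi$ is constant on the interior of the limit interval. ∎

*Calculations for Table 1.* For the linear and quantized links, use $|g(u')-g(u)|\le|\varphi(u')-\varphi(u)|$. For the logistic link, $I(u)=g'(u)\asymp e^{-|u|}$. For the probit link, the Mills ratio gives $I(u)\asymp(1+|u|)e^{-u^2/2}$. Remark (ii) after Theorem 1 then applies to both. For the power link, $\varphi(u)=\arcsin(u^{p/2})$ is convex, so its increments over a given length are smallest at zero. Hence $\rho_g(\eta)=(\sin\eta)^{2/p}$.

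### B.2 Proof of Theorem 1

Write $\mathbb E_{t-1}$ for expectation given $\mathcal F_{t-1}$.

*Proof of Lemma 2.* We first check that

$$|\zeta_t|\le1/\eta,\qquad|\mathbb E_{t-1}\zeta_t|\le\tan\eta,\qquad\mathbb E_{t-1}\zeta_t^2\le1. \tag{8}$$

The first bound follows from $|\zeta_t|\le\cot\eta$. Put $p=g(u_t)$. If $p$ is not clipped, then $\zeta_t$ has conditional mean zero and second moment one. If $p<\sin^2\eta$, the mean is $(\sin^2\eta-p)/(\sin\eta\cos\eta)\in[0,\tan\eta]$. The second moment is then $p\cot^2\eta+(1-p)\tan^2\eta$, which increases in $p$ and equals one at $p=\sin^2\eta$. The case $p>\cos^2\eta$ is symmetric.

Since $e^x\le1+2x$ on $[0,1]$, (8) gives $\mathbb E_{t-1}e^{\eta^2\zeta_t^2}\le e^{2\eta^2}$. By Markov's inequality,

$$\mathbb P\Big(\sum_t\zeta_t^2>3T\Big)\le e^{-T\eta^2}. \tag{9}$$

For predictable $h$, we have $|h|\tan\eta\le h^2/12+3\tan^2\eta$ and $\tan\eta\le1.01\eta$. Hence

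$$\mathbb E_{t-1}e^{\chi(-h\zeta_t)}\le1+|h|\tan\eta+\tfrac23h^2\le\exp\big(\tfrac34h^2+3.1\eta^2\big).$$

Put $\gamma=T\lambda/16$ and define

$$f(v)=\sum_t\Big[\chi(-\zeta_ta_t^\top v)-\tfrac34(a_t^\top v)^2\Big]-\frac\gamma2\|v\|_2^2,\qquad Z=\Big(\frac\gamma{2\pi}\Big)^{N/2}\int_{\mathbb R^N}e^{f(v)}\,dv.$$

Iterated conditioning and Tonelli's theorem give $\mathbb EZ\le e^{3.1T\eta^2}$. Therefore

$$\mathbb P(\log Z>4.1T\eta^2)\le e^{-T\eta^2}. \tag{10}$$

Next we bound $f$ everywhere in terms of $Z$. With $q=1+z+\frac23z^2>0$, direct differentiation gives

$$\chi''(z)=\frac5{3q^2}-\frac4{3q}\ge-\frac4{15}\ge-\frac12.$$

Thus $\nabla^2f\succeq-(Q+\gamma\,\mathrm{Id})$ everywhere, where $Q=\frac12\sum_t(\zeta_t^2+3)a_ta_t^\top$. For all $v,v'$, Taylor's theorem yields

$$f(v+v')\ge f(v)+\nabla f(v)^\top v'-\tfrac12\|v'\|^2_{Q+\gamma\,\mathrm{Id}}.$$

Exponentiate and integrate over $v'$. The linear term can only increase the Gaussian integral, so

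$$f(v)\le\log Z+\tfrac12\log\det(\mathrm{Id}+Q/\gamma)\le\log Z+\frac N2\log\Big(1+\frac{\operatorname{tr}Q}{N\gamma}\Big).$$

Outside the events in (9) and (10), we have $\operatorname{tr}Q\le3TNM_w^2$ and $\log Z\le4.1T\eta^2$. This gives (7). ∎

The next lemma is deterministic. It compares the residual at a candidate predictor with the residual at the true one.

**Lemma 3.** Let $0<\eta\le1/8$, $u,u'\in J$ and $y\in\{0,1\}$. Suppose that $h\in\mathbb R$ satisfies

$$h(u'-u)\ge0,\qquad7|h|\le\eta+|\varphi(u')-\varphi(u)|.$$

Then, with $\zeta=\psi_\eta(u,y)$,

$$h\,\psi_\eta(u',y)\ge\tfrac{31}{32}h^2-\chi(-h\zeta)-\tfrac14\eta^2.$$

*Proof of Lemma 3.* Suppose first that $|h|\le\eta/2$. Then $|h\zeta|\le1/2$. The function $(e^z-1-z)/z^2$ is increasing and is less than $2/3$ at $z=1/2$, so $\chi(z)\ge z$ for $|z|\le1/2$. By monotonicity of $\psi_\eta$,

$$h\psi_\eta(u',y)\ge h\zeta\ge-\chi(-h\zeta).$$

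The claim follows because $h^2\le\eta^2/4$.

Now suppose that $|h|>\eta/2$. Put $a=\varphi_\eta(u)-\pi y/2$ and $\delta=\varphi_\eta(u')-\varphi_\eta(u)$. Clipping moves each angle by at most $\eta$, so

$$|\delta|\ge7|h|-3\eta\ge|h|\ge|\arctan h|.$$

Also, $\delta$ has the sign of $h$. Hence $a+\arctan h$ lies between $a$ and $a+\delta$, both of which belong to $(-\pi/2,\pi/2)$. In particular,

$$1-h\zeta=\frac{\cos(a+\arctan h)}{\cos a\,\cos(\arctan h)}>0.$$

The addition formula and the inequality $x-1\ge\log x$ give

$$h\psi_\eta(u',y)\ge h\tan(a+\arctan h)=\frac{1+h^2}{1-h\zeta}-1\ge\log(1+h^2)-\log(1-h\zeta).$$

We have $|h|\le(1/8+\pi/2)/7<1/4$, so $\log(1+h^2)\ge h^2-h^4/2\ge\frac{31}{32}h^2$. Finally, $\log(1-h\zeta)\le\chi(-h\zeta)$. ∎

We now prove a weighted form of Theorem 1, which will also give Proposition 2.

**Lemma 4.** Let Assumptions 1 and 2 hold. Let $c_t\in[0,1]$ be predictable, and put $A=T^{-1}\sum_tc_t^2w_tw_t^\top$. There is an event of probability at least $1-\epsilon$ on which the following holds whenever $A\succ0$.

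Put $\eta=\eta(\lambda_{\min}(A))$. Let $\Theta$ be any convex set with $\theta^*\in\Theta\subset\mathcal P$, and let $\rho>0$ be any number such that

$$c_t|w_t^\top(\theta-\theta^*)|\le\rho\Big(1+\frac{|\varphi(w_t^\top\theta)-\varphi(u_t)|}\eta\Big)\qquad\text{for all }\theta\in\Theta,\ t\le T. \tag{11}$$

Then every weak solution $\hat\theta$ on $\Theta$ for the field $T^{-1}\sum_tc_tw_t\psi_\eta(w_t^\top\theta,y_t)$ satisfies $\|\hat\theta-\theta^*\|_A\le42\rho$.

*Proof of Lemma 4.* For integers $\ell\ge1$, put $\lambda^{(\ell)}=M_w^2e^{1-\ell}$ and $\eta_\ell=\eta(\lambda^{(\ell)})$. For each $\ell$ with $\eta_\ell\le1/8$, apply Lemma 2 with these two values and $a_t=c_tw_t$. The total failure probability is at most

$$\sum_{\ell\ge1}2e^{-T\eta_\ell^2}=\epsilon\sum_{\ell\ge1}e^{-N\ell}<\epsilon.$$

We work on the complementary event. Take $\ell=\ell(\lambda_{\min}(A))$, so that $\eta=\eta_\ell$ and $A\succeq\lambda^{(\ell)}\mathrm{Id}$. Write $\Delta=\hat\theta-\theta^*$.

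If $\eta>1/8$, then (11) gives $\|\Delta\|_A\le(1+4\pi)\rho$ directly. Otherwise, fix $\mu\in(0,1)$ and put

$$\theta_\mu=\theta^*+\mu\Delta\in\Theta,\qquad v=\frac{\mu\eta}{7\rho}\Delta,\qquad h_t=c_tw_t^\top v.$$

Since $\theta_\mu-\hat\theta=-(1-\mu)\Delta$, the VI at $\theta_\mu$ gives $\sum_th_t\psi_\eta(w_t^\top\theta_\mu,y_t)\le0$. By (11), Lemma 3 applies with $u=u_t$, $u'=w_t^\top\theta_\mu$ and $h=h_t$. Summing over $t$, we obtain

$$\frac{31}{32}\sum_th_t^2\le\sum_t\chi(-h_t\zeta_t)+\frac14T\eta^2.$$

In (7) we have $T\lambda^{(\ell)}\|v\|_2^2\le\sum_th_t^2$, and

$$\frac N2\log(1+48e^{\ell-1})\le\frac N2(\ell+3)\le2N\ell\le2T\eta^2.$$

Consequently,

$$\Big(\frac{31}{32}-\frac34-\frac1{32}\Big)\sum_th_t^2\le6.35\,T\eta^2,$$

so $\sum_th_t^2\le36T\eta^2$. As $\sum_th_t^2=T\big(\mu\eta/(7\rho)\big)^2\|\Delta\|_A^2$, this says that $\mu\|\Delta\|_A\le42\rho$. Let $\mu\uparrow1$. ∎

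*Proof of Theorem 1.* Apply Lemma 4 with $c_t=1$ and $\rho=\rho_g(\eta(\lambda_1))$. Condition (11) follows from (5). For the second bound, use $\|\Delta\|_{\mathbb W}\ge\sqrt{\lambda_1}\|\Delta\|_2$. ∎

### B.3 Local information

*Proof of Proposition 2.* Take $c_t=\sqrt{I_t/\bar I}$ in Lemma 4, so that $A=\mathcal I/\bar I$. Multiplying a field by a positive constant does not change its weak solutions. If $\theta,\theta^*\in\Theta'$, the mean value theorem on $J_t$ gives

$$|\varphi(w_t^\top\theta)-\varphi(u_t)|\ge\tfrac12\sqrt{I_t}\,|w_t^\top(\theta-\theta^*)|.$$

Hence (11) holds on $\Theta'$ with $\rho=2\eta/\sqrt{\bar I}$, and the result follows. ∎

### B.4 Proof of Theorem 2

We give one construction for each of the two terms in $D(\lambda)$.

**Common ingredients.** For every $m\ge1$, there are orthogonal vectors $q_1,\dots,q_m\in\mathbb R^m$ with first entry one, $\|q_j\|_2^2=m$ and $\|q_j\|_\infty\le\sqrt2$. One may take the discrete Hartley basis, whose entries are $(\cos+\sin)(2\pi(j-1)(i-1)/m)$.

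Each construction specifies a number $\eta'>0$. Given $\eta'$, choose $[u_0-r,u_0+r]\subset J$ such that

$$r\ge\rho_g(\eta')/4,\qquad\delta:=\varphi(u_0+r)-\varphi(u_0-r)\le\eta'.$$

Let $\bar p=(g(u_0-r)+g(u_0+r))/2$ and $\Sigma=\varphi(u_0+r)+\varphi(u_0-r)$. Then

$$g(u_0+r)-g(u_0-r)=\sin\delta\sin\Sigma,\qquad4\bar p(1-\bar p)=1-\cos^2\delta\cos^2\Sigma\ge\sin^2\Sigma.$$

It follows that $(g(u)-\bar p)^2\le\eta'^2\bar p(1-\bar p)$ whenever $|u-u_0|\le r$. Bounding relative entropy by the chi-square divergence gives

$$\mathrm{KL}\big(\mathrm{Ber}(g(u))\,\|\,\mathrm{Ber}(\bar p)\big)\le\eta'^2\qquad\text{for }|u-u_0|\le r. \tag{12}$$

If $\bar p\in\{0,1\}$, the two laws coincide and (12) still holds.

**Case 1: $\log(2/\epsilon)\ge D(\lambda)/2$.** Take $\eta'^2=\log(1/\epsilon)/(4T)$. Then $\eta(\lambda)/4\le\eta'\le1$.

Use the basis above with $m=N$. Let $w_t$ cycle through the vectors $\operatorname{diag}(1,\sqrt{2\lambda},\dots,\sqrt{2\lambda})\,q_j$. Complete cycles cover at least half of the horizon. For $\lambda\le1/4$, we therefore have $\lambda_1\ge\lambda$ and $\|w_t\|_\infty\le1$.

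The parameters $\theta_\pm=(u_0,\pm r/(2\sqrt\lambda),0,\dots,0)$ both give predictors in $[u_0-r,u_0+r]$. The Hellinger affinity of the two product laws is thus at least $(\cos\eta')^T\ge e^{-T\eta'^2}=\epsilon^{1/4}$.

By Le Cam's inequality, the two error probabilities of any test sum to at least half the squared affinity. Hence the probabilities of $\|\tilde\theta-\theta_\pm\|_2\ge r/(2\sqrt\lambda)$ under $\theta_\pm$ sum to at least $\sqrt\epsilon/2$, and one of them exceeds $\epsilon$. Lemma 1 gives $r\ge\rho_g(\eta(\lambda))/16$, which settles this case.

**Case 2: $N\ell(\lambda)\ge D(\lambda)/2$.** We construct one law for the data that is consistent both with a fixed parameter and with a mixture of distant parameters. Put

$$b=64,\qquad m=N-2,\qquad s=20b\sqrt\lambda,\qquad K=\Big\lfloor\log_b\frac{M_w}{\sqrt2\,s}\Big\rfloor,\qquad\eta'^2=\frac{mK}{32T}.$$

If $c$ is small enough, then $s\le1$, $K\ge1$ and $K\asymp\ell(\lambda)$. Thus $\eta'\asymp\eta(\lambda)$, with absolute constants. Let

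$$n=\Big\lfloor\frac T{2m(K+1)}\Big\rfloor,\qquad T_0=m(K+1)n.$$

If $C$ is large enough, then $n\ge1$ and $T/4\le T_0\le T/2$.

*Step 1: the process.* Split the first $T_0$ times into blocks of length $n$. Index the blocks in lexicographic order by $(j,k)$, where $1\le j\le m$ and $0\le k\le K$.

Draw $\omega_1,\dots,\omega_m$ independently and uniformly from $[0,1)$. The *cell* $C_{jk}$ of block $(j,k)$ is the interval of the form $[ib^{-k},(i+1)b^{-k})$, with $i$ an integer, that contains $\omega_j$. Define

$$\theta_0=(u_0,0,\dots,0),\qquad\theta(\omega)=\Big(u_0,\ \frac rs,\ \frac r{sm}\sum_{j=1}^m\omega_jq_j\Big).$$

For $t>T_0$, let $w_t=(1,0,\dots,0)$. For $t$ in block $(j,k)$, let

$$w_t=\big(1,\ -sb^k\xi_t,\ sb^kq_j\big),$$

where $\xi_t$ is a point in the closure of $C_{jk}$, chosen below. Then $\|w_t\|_\infty\le M_w$, and

$$w_t^\top\theta_0=u_0,\qquad w_t^\top\theta(\omega)=u_0+rb^k(\omega_j-\xi_t)\in[u_0-r,u_0+r].$$

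Given $\omega$ and the earlier responses, draw $y_t$ with mean $g(w_t^\top\theta(\omega))$. Let $P$ denote the joint law of $(\omega,y_1,\dots,y_T)$.

We choose $\xi_t$ by induction on $t$. Let $\mathcal G_{t-1}$ be the finite $\sigma$-field generated by $y_1,\dots,y_{t-1}$ and the cells of all blocks that start at or before time $t$. On each atom of positive probability, $\omega_j$ has a conditional density supported on $C_{jk}$. Since $g$ has only countably many discontinuities, dominated convergence shows that

$$\xi\longmapsto\mathbb E_P\big[g(u_0+rb^k(\omega_j-\xi))\mid\mathcal G_{t-1}\big]$$

is continuous on the closure of $C_{jk}$. It is at least $g(u_0)$ at the left endpoint and at most $g(u_0)$ at the right endpoint. Choose $\xi_t$ where it equals $g(u_0)$. On null atoms, choose the left endpoint.

With this choice, $w_t$ is $\mathcal G_{t-1}$-measurable and

$$P(y_t=1\mid\mathcal G_{t-1})=g(u_0)=g(w_t^\top\theta_0)\qquad\text{for all }t.$$

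So under $P$ the data satisfy (4) with parameter $\theta_0$. Conditionally on $\omega$, they also satisfy (4) with parameter $\theta(\omega)$. Both assumptions hold in each description, and $\|\theta(\omega)-\theta_0\|_2\ge r/s$. It remains to show that $\lambda_1\ge\lambda$ with good probability.

*Step 2: the next cell is hard to predict.* For $k<K$, call a time $t$ in block $(j,k)$ *near* if $\operatorname{dist}(\xi_t,C_{j,k+1})<b^{-k-1}$, and *far* otherwise. Let $U_{jk}\in[0,1]$ be the fraction of near times in the block, and let $U=\sum_j\sum_{k<K}U_{jk}$.

Let $R$ be the law under which $\omega$ is uniform and the responses are independent $\mathrm{Ber}(\bar p)$ variables, independent of $\omega$. Under $R$, compute $\xi_t$ from the responses and cells by the same rule as before. The chain rule and (12) give

$$\mathrm{KL}(P\|R)\le T\eta'^2=mK/32.$$

Under $R$, condition on all responses and on the cells of all blocks up to and including $(j,k)$. This determines the earlier terms of $U$ and every $\xi_t$ in block $(j,k)$. The cell $C_{j,k+1}$ remains uniform among $b$ possibilities, and at most three of them make any given time near. So $U_{jk}$ has conditional mean at most $3/b$.

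Using $e^x\le1+2x$ on $[0,1]$ and iterating, we get $\mathbb E_Re^U\le e^{6mK/b}$. The Donsker–Varadhan inequality now gives

$$\mathbb E_PU\le\mathrm{KL}(P\|R)+\log\mathbb E_Re^U\le mK/8.$$

Hence the event $E=\{U\le mK/2\}$ has $P(E)\ge3/4$. On $E$ there are at least $mKn/2$ far times.

*Step 3: the Gram matrix on $E$.* Write an arbitrary vector of $\mathbb R^N$ as $z=(z_0,z_1,m^{-1}\sum_ja_jq_j)$, so that

$$\|z\|_2^2=z_0^2+z_1^2+\frac1m\sum_ja_j^2.$$

In block $(j,k)$ we have $w_t^\top z=z_0+sf_t$, where $f_t=b^k(a_j-z_1\xi_t)$. Put $S=\sum_{t\le T_0}f_t^2$ and $G=\sum_{t\le T}(w_t^\top z)^2$.

Pair each far time $t$ with $t+n$, which lies in block $(j,k+1)$. Since $\xi_{t+n}$ is in the closure of $C_{j,k+1}$,

$$|f_t-f_{t+n}/b|=b^k|z_1|\,|\xi_{t+n}-\xi_t|\ge|z_1|/b.$$

Thus $f_t^2+f_{t+n}^2\ge z_1^2/(2b^2)$. Each time belongs to at most two pairs, and there are at least $mKn/2\ge T_0/4$ pairs. Therefore $T_0z_1^2\le16b^2S$.

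Since $\xi_t\in[0,1]$, we also have $a_j^2\le2f_t^2+2z_1^2$ in block $(j,k)$. Summing over $t\le T_0$ gives

$$T_0\Big(z_1^2+\frac1m\sum_ja_j^2\Big)\le2S+3T_0z_1^2\le49b^2S.$$

The times after $T_0$ contribute $(T-T_0)z_0^2$ to $G$, and $T-T_0\ge T/2\ge T_0$. Hence $Tz_0^2\le2G$, and

$$s^2S\le2\sum_{t\le T_0}(w_t^\top z)^2+2T_0z_0^2\le2G.$$

Combining these bounds with $T\le4T_0$ yields

$$T\|z\|_2^2\le2G+392b^2G/s^2\le400b^2G/s^2=G/\lambda.$$

So $\lambda_1\ge\lambda$ on $E$.

*Step 4: conclusion.* Any value of $\tilde\theta$ is at distance at least $r/(2s)$ from $\theta_0$ or from $\theta(\omega)$. Therefore

$$P\Big(E,\ \|\tilde\theta-\theta_0\|_2\ge\frac r{2s}\Big)+P\Big(E,\ \|\tilde\theta-\theta(\omega)\|_2\ge\frac r{2s}\Big)\ge\frac34.$$

If the first term is at least $3/8$, use the model with parameter $\theta_0$. Otherwise, the second event has conditional probability at least $3/8$ for some fixed $\omega$, and we use the model with that $\theta(\omega)$. By Lemma 1 and $\eta'\asymp\eta(\lambda)$, we have $r/(2s)\ge c\rho_g(\eta(\lambda))/\sqrt\lambda$ for a small absolute $c$. This settles Case 2.

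**Realization as a network.** Suppose that $N\ge5$ and $g(\bar u)\in[1/4,3/4]$ for some $\bar u\in J$. Run the construction above with dimension $N-2$, horizon $T'=\lceil T/2\rceil$ and eigenvalue level $\lambda'=300\lambda$. Call its covariates $w_t'$, and put $w_t'=(1,0,\dots,0)$ for $t>T'$. With $y_0=0$, define

$$w_t=\big(w_t',\ \mathbf 1\{t>T'\},\ y_{t-1}\big).$$

Under every hypothesis, give the last two coordinates the coefficients $\bar u-u_0$ and $0$. This is a network with one node, memory depth one and $N-2$ real-valued series.

The responses after time $T'$ are independent $\mathrm{Ber}(g(\bar u))$ variables under every hypothesis, and they are independent of the first part. If $C$ is large, then with probability at least $0.9$ each of the values $0$ and $1$ occurs at least $T/10$ times among $y_{T'+1},\dots,y_{T-1}$.

Suppose that this happens, and that the first part has smallest eigenvalue at least $\lambda'$. Take a vector $(z,z',z'')$ with $z\in\mathbb R^{N-2}$, and let $G$ be the sum of its squared inner products with the $w_t$. The times after $T'$ give $T(z_0+z')^2\le10G$ and $Tz''^2\le20G$. The first part gives

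$$T'\lambda'\|z\|_2^2\le2G+2Tz''^2\le42G.$$

Using $z'^2\le2(z_0+z')^2+2\|z\|_2^2$ and $\lambda'\le1$, we obtain

$$T\big(\|z\|_2^2+z'^2+z''^2\big)\le40G+252G/\lambda'\le G/\lambda.$$

Thus $\lambda_1\ge\lambda$.

Finally, apply the two-hypothesis inequality of Case 1 or Case 2 conditionally on the responses after $T'$, and integrate over the event above. One hypothesis then fails with probability at least $0.9\min\{\sqrt\epsilon/4,\,3/8\}$, which exceeds $\epsilon$ because $\epsilon\le1/25$. The changes in $N$, $T$ and $\lambda$ alter $\eta(\lambda)$ only by absolute factors, and Lemma 1 absorbs them into $c$. ∎
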